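\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\tp{^\top}
\newcommand\Brack[1]{[\![#1]\!]}
\newcommand\ip[2]{\langle #1, #2 \rangle}
\newcommand\cZ{\mathcal{Z}}
\newcommand\oR{\overline{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{An Elementary Proof of Convex Hull Exactness\\ for the Shor Relaxation in Adversarial Wildfire Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizing jointly over wind and fire spread leads to a nonconvex inner product of two vectors confined to Euclidean balls. Brun, Sun, and Watson convexify this term by a theorem of Wang and K{\i}l{\i}n\c{c}-Karzan: under a definiteness condition, the Shor relaxation of a quadratic epigraph is its convex hull whenever the quadratic forms repeat a block at least as many times as there are constraints. The published proof uses conic duality, extreme points, and the faces of a polar cone. We prove the full theorem by repeating a single step, which solves an underdetermined linear system and a scalar quadratic equation. The same step gives the convex hull of the inner product hypograph in closed form, and hence the exact error of the rotated McCormick inequality.
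\end{abstract}

\section{Introduction}

The distance that a wildfire travels in an hour depends on how well its heading agrees with the wind. In the adversarial model of \citet{bsw}, which searches for the fire most damaging to a power grid, the heading and the wind are both decisions. Their inner product makes the model nonconvex, and a loose relaxation of this product credits the fire with spread that it cannot achieve.

The standard against which such relaxations are measured is the convex hull. \citet{bsw} identify the hull with the semidefinite relaxation of \citet{shor} by means of their Theorem~1, a general exactness result that they quote from \citet{wk24}. We take this as the main theorem, since it is the one whose known proof is involved. Their only other theorem, the validity of the \emph{rotated McCormick inequality}, follows from a three-line expansion of a square.

In this work, we prove the exactness theorem with elementary linear algebra. The relaxation differs from the original set by finitely many rank-one terms. We remove these terms one at a time, each time placing the current point on an explicit segment whose endpoints no longer need the term.

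\subsection{Literature Review}

Quadratic programs whose matrices consist of $k$ identical diagonal blocks are known as \emph{quadratic matrix programs}. For $m$ constraints, \citet{beck} shows that a semidefinite relaxation has the correct optimal value when $k \geq m$, using the existence of low-rank solutions to semidefinite programs \citep{pataki}. \citet[Thms.~7 and~8]{wk22} obtain the convex hull of the epigraph when $k \geq m+2$, and that of the optimal solutions when $k \geq m+1$. Their argument (see their Appendix~B) is the closest to ours. It removes a rank-one term from the matrix variable and compensates by moving equal distances in two opposite Kronecker product directions.

The convex hull theorem for $k \geq m$ appears in \citet[Sec.~4.2]{wk20} and \citet[Sec.~4.1]{wk24}. This range is the one needed for wildfires, where $k=m=2$. The latter proof, the simplest that we know, has four stages. Strong conic duality describes the relaxation through a cone of Lagrange multipliers and shows that it is closed (their Lemma~1 and Corollary~2). The representation of closed convex sets by extreme points and directions reduces the claim to finding a segment through each point outside the epigraph (Lemma~2). Such segments are characterized using minimal faces of the polar of the multiplier cone (Lemma~3 and Proposition~1). Finally, a second facial argument and a dimension count produce a segment in a Kronecker product direction (Section~4.1).

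We borrow the Kronecker product directions, the removal of rank-one terms, and the use of a dimension count from these works. A scalar quadratic with roots of opposite signs is also a familiar device, found for instance in the rank-one decomposition of \citet{sz}. What we add is an explicit step with \emph{unequal} lengths in the two directions. The imbalance supplies one more unknown, which lets the direct argument reach $k=m$.

\subsection{Contributions}

This paper makes two contributions:
\begin{enumerate}
    \item We prove Theorem~1 of \citet{bsw} for all $k \geq m$, and allow linear terms as in \citet{wk24}. The proof is constructive. It needs no duality, separation, closedness, extreme points, faces, or rank bounds; and
    \item We specialize the proof to the inner product over Euclidean balls. This gives a stand-alone proof of their Corollary~1, a formula for the convex hull, and the exact gap left by the rotated McCormick inequality.
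\end{enumerate}
For completeness we also prove their Theorem~2, but we claim no simplification of that short calculation. Section~\ref{sec:shor} contains the main proof, Section~\ref{sec:ip} treats the inner product, and Section~\ref{sec:conclusion} offers closing remarks.

\subsection{Notation}

Our symbols match those of \citet{bsw} where possible. Thus $\Brack{m} = \{1,\dots,m\}$, $\mathbb{S}^r$ is the space of real symmetric matrices of order $r$, and $\ip{\cdot}{\cdot}$ is the Euclidean or Frobenius inner product. The standard basis of $\mathbb{R}^k$ is $e_1,\dots,e_k$. We use two properties of the Kronecker product $\otimes$. Every vector in $\mathbb{R}^{rk}$ has the form $\sum_{j=1}^k v_j \otimes e_j$ with $v_j \in \mathbb{R}^r$, and
\begin{equation}
    \label{eq:kron}
    \ip{v \otimes u}{(\mathbb{A} \otimes I_k)(v' \otimes u')} = \ip{v}{\mathbb{A} v'}\, \ip{u}{u'}.
\end{equation}

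\section{Exactness of the Shor Relaxation}
\label{sec:shor}

Section~\ref{subsec:sets} introduces the sets and hypotheses, Section~\ref{subsec:proof} gives the whole proof, and Section~\ref{subsec:hyp} explains where each hypothesis enters.

\subsection{The Quadratic Set and Its Relaxation}
\label{subsec:sets}

For $i=0,\dots,m$, let $A_i \in \mathbb{S}^n$, $b_i \in \mathbb{R}^n$, and $q_i(y) := \ip{y}{A_i y} + 2\ip{b_i}{y}$. Given $c \in \mathbb{R}^m$, define
\begin{align*}
    \cZ & := \{(y,z) \,:\, q_0(y) \leq 2z,\ \ q_i(y) \leq c_i \ \ \forall i \in \Brack{m}\},\\
    \overline{\cZ} & := \left\{(y,z) \,:\, \exists Y \succeq yy\tp \text{ s.t. } \begin{array}{l}
        \ip{A_0}{Y} + 2\ip{b_0}{y} \leq 2z\\
        \ip{A_i}{Y} + 2\ip{b_i}{y} \leq c_i \quad \forall i \in \Brack{m}
    \end{array} \right\}.
\end{align*}
The sets in \citet[Thm.~1]{bsw} are those with $b_0 = \dots = b_m = 0$, and the hypotheses of that theorem are the following.

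\begin{assumption}
    \label{assump}
    There are $k \geq m$ and $\{\mathbb{A}_i\}_{i=0}^m \subset \mathbb{S}^r$ with $A_i = \mathbb{A}_i \otimes I_k$ for all $i$, and there is $\pi \geq 0$ with $\sum_{i=0}^m \pi_i A_i \succ 0$.
\end{assumption}

To pass from $\overline{\cZ}$ to $\cZ$, we shift the constraints by a vector $h = (h_0,\dots,h_m)$:
\begin{equation*}
    \cZ(h) := \{(y,z) \,:\, q_0(y) + h_0 \leq 2z,\ \ q_i(y) + h_i \leq c_i \ \ \forall i \in \Brack{m}\}.
\end{equation*}
In particular, $\cZ(0) = \cZ$. For $v \in \mathbb{R}^r$, we call $a(v) := \left(\ip{v}{\mathbb{A}_i v}\right)_{i=0}^m$ a \emph{rank-one shift}.

\subsection{Removing Rank-One Shifts}
\label{subsec:proof}

Lemma~\ref{lemma:step} shows that a rank-one shift never enlarges the convex hull.

\begin{lemma}
    \label{lemma:step}
    Under Assumption~\ref{assump}, $\cZ(h + a(v)) \subseteq \conv(\cZ(h))$ for all $h \in \mathbb{R}^{m+1}$ and $v \in \mathbb{R}^r$.
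\end{lemma}

\begin{proof}
    We may assume $v \neq 0$. Write $a := a(v)$ and let $(y,z) \in \cZ(h+a)$. If $a_1 = \dots = a_m = 0$, then $\pi_0 a_0 = \sum_{i=0}^m \pi_i \ip{v \otimes e_1}{A_i (v \otimes e_1)} > 0$. Hence $a_0 > 0$, and $(y,z)$ already lies in $\cZ(h)$.

    Otherwise, consider the linear forms
    \begin{equation*}
        \delta_i(u,s) := \ip{A_i y + b_i}{v \otimes u} - s a_i, \qquad i = 0,\dots,m,
    \end{equation*}
    in $(u,s) \in \mathbb{R}^k \times \mathbb{R}$. As $k+1 > m$, the system $\delta_1 = \dots = \delta_m = 0$ has a nonzero solution. It has $u \neq 0$, since $u = 0$ would give $s a_i = 0$ for all $i \in \Brack{m}$ and thus $s = 0$. Scale the solution so that $\norm{u}_2 = 1$. By \eqref{eq:kron}, for all $t \in \mathbb{R}$ and $i = 0,\dots,m$,
    \begin{equation*}
        q_i(y + t\, v \otimes u) = q_i(y) + (t^2 + 2st)\, a_i + 2t\,\delta_i(u,s).
    \end{equation*}
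    Therefore,
    \begin{equation*}
        \big(y + t\, v \otimes u,\ z + t\,\delta_0(u,s)\big) \in \cZ(h) \quad \text{whenever} \quad t^2 + 2st = 1.
    \end{equation*}
    The roots $t = -s \pm \sqrt{s^2+1}$ have opposite signs, so $(y,z)$ lies between two points of $\cZ(h)$.
\end{proof}

Theorem~\ref{thm:main} follows because the matrix variable contributes only a sum of rank-one shifts.

\begin{theorem}[{\citealt[Sec.~4.1]{wk24}; \citealt[Thm.~1]{bsw}}]
    \label{thm:main}
    Under Assumption~\ref{assump}, $\conv(\cZ) = \overline{\cZ}$.
\end{theorem}

\begin{proof}
    The constraint $Y \succeq yy\tp$ is convex, as it says that $\ip{x}{y}^2 \leq \ip{x}{Yx}$ for all $x$. Thus $\overline{\cZ}$ is convex, and the choice $Y = yy\tp$ shows that it contains $\cZ$.

    Conversely, let $Y$ certify that $(y,z) \in \overline{\cZ}$. Write $Y - yy\tp = \sum_{\ell=1}^n x_\ell x_\ell\tp$ and $x_\ell = \sum_{j=1}^k v_{\ell j} \otimes e_j$. By \eqref{eq:kron},
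    \begin{equation*}
        \ip{A_i}{Y} + 2\ip{b_i}{y} = q_i(y) + \sum_{\ell,j} \ip{v_{\ell j}}{\mathbb{A}_i v_{\ell j}}, \qquad i = 0,\dots,m.
    \end{equation*}
    Hence $(y,z) \in \cZ\big(\sum_{\ell,j} a(v_{\ell j})\big)$. Removing the summands one at a time by Lemma~\ref{lemma:step} gives $(y,z) \in \conv(\cZ(0)) = \conv(\cZ)$.
\end{proof}

\subsection{The Role of the Hypotheses}
\label{subsec:hyp}

The bound $k \geq m$ is used only to count unknowns. Requiring $(y,z)$ to be the midpoint of its segment would fix $s=0$, and the count would then need $k \geq m+1$.

The vector $\pi$ is used only to exclude a $v$ with $a_1(v) = \dots = a_m(v) = 0$ and $a_0(v) < 0$. If such a $v$ exists, adding large multiples of $(v \otimes e_1)(v \otimes e_1)\tp$ to $Y$ shows that $z$ can decrease without bound from every point of $\overline{\cZ}$. The definiteness condition can therefore be replaced by the condition that $\inf\{z : (y,z) \in \overline{\cZ}\}$ is finite for at least one $y$.

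\section{The Inner Product over Euclidean Balls}
\label{sec:ip}

We return to the wildfire model, where $d$ is the fire displacement and $w$ is the deviation of the wind from its forecast. For radii $\oR, \varepsilon \geq 0$, the set to be relaxed is
\begin{equation*}
    \cZ^{\mathrm{IP}}_n := \{(d,w,z) \in \mathbb{R}^{2n+1} \,:\, \norm{d}_2 \leq \oR,\ \norm{w}_2 \leq \varepsilon,\ z \leq \ip{d}{w}\}.
\end{equation*}
For $d$ and $w$ in these balls, we abbreviate $\alpha := (\oR^2 - \norm{d}_2^2)^{1/2}$ and $\beta := (\varepsilon^2 - \norm{w}_2^2)^{1/2}$.

\subsection{The Convex Hull in Closed Form}

The Shor relaxation $\cZ^{\mathrm{CH}}_n$ consists of the points $(d,w,z)$ for which some matrices $D$, $W$, and $Z$ satisfy
\begin{equation}
    \label{eq:CH}
    \begin{bmatrix} D & Z\tp\\ Z & W \end{bmatrix} - \begin{bmatrix} d\\ w \end{bmatrix} \begin{bmatrix} d\\ w \end{bmatrix}\tp \succeq 0, \qquad \tr(D) \leq \oR^2, \qquad \tr(W) \leq \varepsilon^2, \qquad \tr(Z) \geq z.
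\end{equation}
As \citet[Cor.~1]{bsw} observe, its exactness is a case of Theorem~\ref{thm:main} with $m=2$ and the sign of $z$ reversed. Here a single step, with $v = (\alpha,\beta)$, is enough. We write this step out in Corollary~\ref{cor:hull}, whose proof can be read without Section~\ref{sec:shor}.

\begin{corollary}
    \label{cor:hull}
    If $n \geq 2$, then
    \begin{equation}
        \label{eq:hull}
        \conv(\cZ^{\mathrm{IP}}_n) = \cZ^{\mathrm{CH}}_n = \{(d,w,z) \,:\, \norm{d}_2 \leq \oR,\ \norm{w}_2 \leq \varepsilon,\ z \leq \ip{d}{w} + \alpha\beta\}.
    \end{equation}
\end{corollary}

\begin{proof}
    The second set is convex and contains $\cZ^{\mathrm{IP}}_n$, so it contains the first. For a point of the second set, factor the positive semidefinite difference in \eqref{eq:CH} as $\left[\begin{smallmatrix} P\\ Q \end{smallmatrix}\right] \left[\begin{smallmatrix} P\\ Q \end{smallmatrix}\right]\tp$. The trace constraints become
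    \begin{equation*}
        \norm{d}_2^2 + \ip{P}{P} \leq \oR^2, \qquad \norm{w}_2^2 + \ip{Q}{Q} \leq \varepsilon^2, \qquad z \leq \ip{d}{w} + \ip{P}{Q}.
    \end{equation*}
    The Cauchy--Schwarz inequality gives $\ip{P}{Q} \leq \alpha\beta$, so the point is in the third set.

    Now take $(d,w,z)$ in the third set. If $\alpha = \beta = 0$, it lies in $\cZ^{\mathrm{IP}}_n$. Otherwise, the two equations $\ip{d}{u} = s\alpha$ and $\ip{w}{u} = s\beta$ in $n+1 \geq 3$ unknowns have a nonzero solution. Necessarily $u \neq 0$, so we scale to $\norm{u}_2 = 1$. At both roots of $t^2 + 2st = 1$,
    \begin{equation*}
        \norm{d + t\alpha u}_2^2 = \oR^2, \qquad \norm{w + t\beta u}_2^2 = \varepsilon^2, \qquad \ip{d + t\alpha u}{w + t\beta u} = \ip{d}{w} + \alpha\beta \geq z.
    \end{equation*}
    The two points $(d + t\alpha u,\, w + t\beta u,\, z)$ thus belong to $\cZ^{\mathrm{IP}}_n$, and $(d,w,z)$ lies between them.
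\end{proof}

\subsection{The Rotated McCormick Inequality}

Let $\rho := \varepsilon\oR$ and $p := \oR w - \varepsilon d$. For $n=2$, the rotated McCormick inequality bounds the norm of $(p_1+p_2,\, p_1-p_2,\, z)$ by $2\rho - z$, and its weaker version omits the last coordinate. Since $(p_1+p_2)^2 + (p_1-p_2)^2 = 2\norm{p}_2^2$, Theorem~\ref{thm:rmc} contains both. The proof is that of \citet{bsw}, written without coordinates.

\begin{theorem}[{\citealt[Thm.~2]{bsw}}]
    \label{thm:rmc}
    Every $(d,w,z) \in \cZ^{\mathrm{IP}}_n$ satisfies $\big(2\norm{p}_2^2 + z^2\big)^{1/2} \leq 2\rho - z$.
\end{theorem}

\begin{proof}
    The vectors $\oR w$ and $\varepsilon d$ have length at most $\rho$ and inner product at least $\rho z$, so $\norm{p}_2^2 \leq 2\rho^2 - 2\rho z$. Equivalently, $2\norm{p}_2^2 + z^2 \leq (2\rho - z)^2$, and $2\rho - z \geq 0$ because $z \leq \ip{d}{w} \leq \rho$.
\end{proof}

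Corollary~\ref{cor:hull} measures what this inequality gives away. For $\rho > 0$, the inequality is equivalent to $z \leq \rho - \norm{p}_2^2/(2\rho)$. For $d$ and $w$ in their balls, substituting $\norm{d}_2^2 = \oR^2 - \alpha^2$ and $\norm{w}_2^2 = \varepsilon^2 - \beta^2$ yields
\begin{equation*}
    \rho - \frac{\norm{p}_2^2}{2\rho} = \ip{d}{w} + \alpha\beta + \frac{(\varepsilon\alpha - \oR\beta)^2}{2\rho}.
\end{equation*}
By \eqref{eq:hull}, the last term is the exact excess over the convex hull when $n \geq 2$. It vanishes precisely when $\norm{d}_2/\oR = \norm{w}_2/\varepsilon$, that is, when the fire and the wind use the same fraction of their allowed magnitudes.

\section{Conclusion}
\label{sec:conclusion}

The exactness theorem behind the wildfire relaxation reduces to two facts: $m$ homogeneous linear equations in $k+1 > m$ unknowns have a nonzero solution, and the equation $t^2 + 2st = 1$ has a root of each sign. Together they decompose any point of the Shor relaxation into points of the original set. For the inner product over Euclidean balls, two points suffice, so every point of the relaxation is a weighted average of two admissible choices of displacement and wind.

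\end{document}
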